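\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tT}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\St}{St}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title{Fast Generalized Myriad Filters\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the convergence theorem for the fast generalized myriad filter of Laus, Pierre and Steidl in two ways.
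First, we extend the filter from the univariate Cauchy distribution to the Student-$t$ distribution on $\R^d$ with $\nu$ degrees of freedom, and to a general class of power-law families.
For the Student-$t$ distribution it converges for all admissible samples and all starting points if and only if $\nu+d\ge2$, so that the known case $d=\nu=1$ lies on the boundary.
For all $d$ and all $\nu\ge1$ we also give a closed-form version, which has the cost of an EM step and converges globally without any line search.

Second, we bound the number of iterations for all starting points simultaneously.
On $n$ samples from the model, the convergence factor is $O(n^{-1/2})$ with high probability, and an initial distance $\rho_0$ costs $O(\rho_0/\log n)$ additional iterations.
In contrast, the convergence factor of the accelerated EM algorithm and of the existing multivariate myriad filter is at least $2/(\nu+d+2)$ on every admissible sample.
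\end{abstract}

\section{Introduction}

Myriad filters are robust relatives of the mean and median filters which arise from maximum likelihood (ML) estimation for the Cauchy distribution.
Laus, Pierre and Steidl~\cite{LPS} estimate the location $a$ and the scale $\gamma$ jointly and call the result a \emph{generalized myriad filter} (GMF).
They give two algorithms. The second one, the \emph{fast GMF}, needs about a third of the iterations of the first in their experiments. It reads
\begin{equation}\label{lps}
a_{r+1}=a_r+\gamma_r\frac{S_1}{S_0^2+S_1^2},\qquad
\gamma_{r+1}=\gamma_r\Bigl(\frac{S_0}{S_0^2+S_1^2}-1\Bigr),
\end{equation}
where $S_j=\sum_i w_i z_i^j/(1+z_i^2)$ and $z_i=(x_i-a_r)/\gamma_r$.
With expectations in place of the sums, one step gives the true parameter.
By \cite[Theorem~5.4]{LPS}, the iteration also converges to the ML estimate for arbitrary distinct samples with weights $w_i<\frac12$.
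The proof rests on a calculation showing that a certain sum $\Upsilon$ equals one. It gives no rate, and the multivariate case is left for future work.

Laus and Steidl~\cite{LS} later extended the first, slower algorithm to the Student-$t$ distribution on $\R^d$, see also~\cite{HHLS}.
Their generalized multivariate myriad filter (GMMF) is a variant of the algorithm of Kent, Tyler and Vardi~\cite{KTV}, which is the optimal one among the EM algorithms of Meng and van Dyk~\cite{MD}.
Tian, Wong, Yang and Zhang~\cite{TWYZ} proved monotonicity of the corresponding iteration in $\lambda$-exponential families.
For one degree of freedom it is Tyler's iteration~\cite{Ty}, whose linear convergence on model data is studied in~\cite{FM,LR}.
The fast iteration~\eqref{lps} corresponds, in the disc model, to the iteration of Milnor, Abikoff and Ye for the conformal barycenter~\cite{AY}.
Okamura and Otobe~\cite{OO} proved that it converges exponentially, with a factor that depends on the sample and on the starting point.
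To our knowledge, neither a Student-$t$ version of \cite[Theorem~5.4]{LPS} nor an iteration bound of the kind given below is available.

In this paper, we read~\eqref{lps} as an equation between moments.
Then $\Upsilon$ becomes a Hellinger integral of two consecutive iterates, and H\"older's inequality replaces the calculation. This leads to the following results, where $\nu$ denotes the degrees of freedom.
\begin{itemize}
\item The convergence theorem holds in every regular family of densities $f^{-\beta}$, $\beta>1$, with $f$ in a finite-dimensional space (Theorem~\ref{thm:general}). For the Student-$t$ distribution it holds exactly when $\nu+d\ge2$ (Theorem~\ref{thm:student}).
\item For all $d$ and all $\nu\ge1$, there is also a closed-form extension of~\eqref{lps} which converges to the ML estimate from every starting point (Theorem~\ref{thm:explicit}).
\item On $n$ samples from the model, with high probability,
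\[
C+\frac{C\rho_0+2\log(1/\varepsilon)}{\log(n/C)}
\]
iterations give accuracy $\varepsilon$, simultaneously for all starting points, where $\rho_0$ is the initial distance (Corollary~\ref{cor:iid}). The closed-form version needs $O(\log\log n)$ more. The underlying Theorem~\ref{thm:global} is deterministic and includes the original iteration~\eqref{lps}.
The algorithms of~\cite{KTV,LS} cannot gain from large $n$ in this way, because their convergence factor is never below $2/(\nu+d+2)$ (Theorem~\ref{thm:local}).
\end{itemize}

Several ingredients have a history.
Matching expected scores is the principle of Gallant and Tauchen~\cite{GT}.
For $\nu=1$, a single step of our first algorithm is the inversion of the spatial sign covariance matrix described by D\"urre, Tyler and Vogel~\cite{DTV}.
Both algorithms have the same linearization as Fisher scoring, which is used for the $t$ distribution in~\cite{LLT}, and the second is a monotone overrelaxation of EM in the spirit of Yu~\cite{Yu}.
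Newton-type methods~\cite{CS,DNS} use second derivatives and need safeguards for global convergence. We do not compete with the local order of Newton's method: our algorithms see the samples only through the sums computed in an EM step, and they never evaluate the likelihood.

\textbf{Outline of the paper}:
Section~\ref{sec:dist} describes the distributions and Section~\ref{sec:ML} their likelihood functions.
The two algorithms and their convergence theorems follow in Section~\ref{sec:alg}.
Section~\ref{sec:speed} treats the speed of convergence, and Section~\ref{sec:concl} lists open questions.
Proofs for Sections~\ref{sec:ML}--\ref{sec:speed} are collected in Appendices~\ref{app:ML}--\ref{app:speed}.

\section{Student-$t$ Distribution and Power Families}\label{sec:dist}

Let $K$ be a compact metric space and $m$ a Borel probability measure with support $K$.
Let $V\subset C(K)$ be a finite-dimensional space with the supremum norm $\|\cdot\|$, whose cone $V_+$ of strictly positive functions is nonempty.
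Fix $\beta>0$ and put $\alpha\coloneqq1/\beta$. We call the distributions
\[
\mathrm dP_f\coloneqq\frac{f^{-\beta}}{Z(f)}\dd m,\qquad Z(f)\coloneqq\int f^{-\beta}\dd m,\qquad f\in V_+,
\]
a \emph{power family}. In the language of~\cite{TWYZ}, it is $\lambda$-exponential with $\lambda=-\alpha$.
The family is \emph{regular} if $Z(f)=\infty$ for every nonnegative $f\in V$ that has a zero.

Each ray in $V_+$ has exactly one representative $Z(f)^\alpha f$ in $\Theta\coloneqq\{f\in V_+:Z(f)=1\}$.
We measure errors in Hilbert's projective distance
\[
\rho(f,g)\coloneqq\log\frac{\max(f/g)}{\min(f/g)}.
\]
For $f,g\in\Theta$ we have $\min(f/g)\le1\le\max(f/g)$, so closed $\rho$-balls in $\Theta$ are compact.

Our main example is the Student-$t$ distribution $\St_\nu(a,\Gamma)$ on $\R^d$. Its density is proportional to
\[
\bigl(1+(x-a)^\tT\Gamma^{-1}(x-a)\bigr)^{-\beta},\qquad N\coloneqq\nu+d,\qquad\beta=\frac N2,
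\]
where $\nu>0$ is fixed, $a\in\R^d$, and $\Gamma$ is positive definite. The usual scatter matrix is $\Gamma/\nu$. For $d=\nu=1$ and $\Gamma=\gamma^2$ we obtain the Cauchy distribution.
As in~\cite{KT,KTV}, we use homogeneous coordinates $y=(x^\tT,1)^\tT$. Let $u=y/|y|$ and let $e$ be the last unit vector of $\R^{d+1}$.
We take for $K$ the hemisphere $\{|u|=1,\ e^\tT u\ge0\}$ and for $m$ the law of $u$ under $\St_\nu(0,I)$, whose density on $K$ is proportional to $(e^\tT u)^{\nu-1}$.
The space $V$ consists of the quadratic forms $u^\tT Au$, which we identify with the symmetric matrices $A$.
Then $V_+$ is the positive definite cone, $I$ is the constant function $1$, and $\rho(A,I)$ is the logarithm of the condition number $\kappa(A)$.

\begin{proposition}
The distributions $\St_\nu(a,\Gamma)$ form a regular power family with
\begin{equation}\label{Z}
Z(A)=(\det A)^{-1/2}\,(e^\tT A^{-1}e)^{(\nu-1)/2}.
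\end{equation}
\end{proposition}

Indeed, completing the square gives $y^\tT Ay=s\bigl(1+(x-a)^\tT\Gamma^{-1}(x-a)\bigr)$ with $s=1/(e^\tT A^{-1}e)$ and $\det A=s^{d+1}/\det\Gamma$.
Thus $P_A$ corresponds to $\St_\nu(a,\Gamma)$ and $Z(A)=s^{-\beta}(\det\Gamma)^{1/2}$, which is~\eqref{Z}.
For singular $A\succeq0$, formula~\eqref{Z} gives $Z(A)\ge Z(A+tI)\ge c\,t^{-\min\{1,\nu\}/2}$ for $t\in(0,1)$, whence regularity.

Regularity passes to every subspace of $V$ that meets $V_+$. This covers, for instance, a known location or prescribed zeros in $\Gamma^{-1}$.
An affine change of $x$ preserves the quotients $h/f$ of elements of $V$ and multiplies $Z$ by a constant. Therefore all constructions below for the Student-$t$ family are affine equivariant.

\section{Properties of the Likelihood Function}\label{sec:ML}

Let $u_1,\dots,u_n\in K$ be samples with weights $w_i>0$, $\sum_iw_i=1$, and put $\mu\coloneqq\sum_iw_i\delta_{u_i}$.
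An ML estimate is a minimizer of
\[
L(f)\coloneqq\int\log f\dd\mu+\alpha\log Z(f).
\]
This function is real analytic on $V_+$ and constant on rays. Its derivative is
\begin{equation}\label{grad}
DL(f)h=\ell_f(h)-\int\frac hf\dd P_f,\qquad\text{where}\quad\ell_f(h)\coloneqq\int\frac hf\dd\mu .
\end{equation}
If $g\le f\le\exp(t)\,g$, the two terms of $L(f)-L(g)$ lie in $[0,t]$ and $[-t,0]$. Hence
\begin{equation}\label{lip}
|L(f)-L(g)|\le\rho(f,g).
\end{equation}
Jensen's inequality gives the majorant used in~\cite{LPS,TWYZ},
\begin{equation}\label{U}
L(g)-L(f)\le U_f(g)\coloneqq\log\ell_f(g)+\alpha\log\frac{Z(g)}{Z(f)}.
\end{equation}

We call the sample \emph{admissible} if the sublevel sets of $L$ in $\Theta$ are compact.
For the Student-$t$ family and samples $x_i\in\R^d$, we use the condition of Kent and Tyler~\cite{KT}:
\begin{equation}\label{KT}
\sum_{i:\,x_i\in H}w_i<\frac{\nu+\dim H}{\nu+d}\qquad\text{for all affine subspaces }\emptyset\ne H\subsetneq\R^d.
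\end{equation}
For $d=\nu=1$ and distinct samples, this is the assumption $w_i<\frac12$ of~\cite{LPS}.
The next lemma is essentially known, see~\cite{KT,LS}, and~\cite{AMR} for the convexity argument. We include a short proof.

\begin{lemma}\label{lem:KT}
Under~\eqref{KT} the sample is admissible. If moreover $\nu\ge1$, then $L$ has exactly one critical point in $\Theta$. It is the global minimizer, and the Hessian of $L|_\Theta$ is positive definite there.
\end{lemma}

In the Student-$t$ case we have $\ell_A(H)=\tr(MH)$, with $M=M(A)$ as below. Under~\eqref{KT} the $y_i$ span $\R^{d+1}$, so $M$ is positive definite. We set
\begin{equation}\label{MB}
M\coloneqq\sum_{i=1}^nw_i\frac{y_iy_i^\tT}{y_i^\tT Ay_i},\qquad
B=B(A)\coloneqq\frac1N\Bigl(M^{-1}+(\nu-1)\frac{ee^\tT}{e^\tT Me}\Bigr).
\end{equation}

\begin{lemma}\label{lem:B}
The matrix $B$ is positive definite, $Z(B)=c_{d,\nu}(\det M)^{1/2}(e^\tT Me)^{(\nu-1)/2}$, and
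\begin{equation}\label{Beq}
M=\frac1N\Bigl(B^{-1}+(\nu-1)\frac{B^{-1}ee^\tT B^{-1}}{e^\tT B^{-1}e}\Bigr),
\quad\text{that is,}\quad
\ell_A(h)=\int\frac hB\dd P_B\quad(h\in V).
\end{equation}
\end{lemma}

The map $A\mapsto B(A)$ is the algorithm of~\cite{KTV}, which we call \emph{accelerated EM}.
Since $\ell_A(B)=1$, it decreases $L$ by at least
\[
\Delta(A)\coloneqq-U_A(B)=\alpha\log\frac{Z(A)}{Z(B)}.
\]
The GMMF of~\cite{LS} and the first algorithm of~\cite{LPS} center the scatter update at $a_r$ instead of $a_{r+1}$. This changes it by a multiple of $(a_{r+1}-a_r)(a_{r+1}-a_r)^\tT$ and leaves the linearization at a fixed point unchanged.

\section{Fast Algorithms for Parameter Estimation}\label{sec:alg}

\subsection{Moment Matching}

Given $f\in V_+$, we look for the member of the family under which all functions $h/f$ have their empirical means:
\begin{equation}\label{match}
\int\frac hf\,g^{-\beta}\dd m=\ell_f(h)\qquad\text{for all }h\in V.
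\end{equation}
The denominator on the left is the old iterate. In the EM equation~\eqref{Beq} it is the new one.

\begin{lemma}\label{lem:T}
Let the family be regular and the sample admissible. For each $f\in V_+$, equation~\eqref{match} has exactly one solution $g\eqqcolon T(f)$ in $V_+$. It lies in $\Theta$ and minimizes the strictly convex function
\[
J_f(g)\coloneqq\ell_f(g)+\int\frac{\phi(g)}f\dd m,\qquad\phi(t)\coloneqq\int_t^1s^{-\beta}\dd s.
\]
The map $T$ is smooth and constant on rays. Its fixed points are the critical points of $L$ in $\Theta$.
\end{lemma}

\begin{algorithm}[!ht]
\caption{Minimization of $L$ by moment matching (fast GMF)}\label{alg:match}
\begin{algorithmic}
\State \textbf{Input:} a regular power family and an admissible weighted sample
\State \textbf{Initialization:} any $f_0\in\Theta$
\For{$r=0,1,\dots$}
\State $f_{r+1}\coloneqq T(f_r)$
\EndFor
\end{algorithmic}
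\end{algorithm}

If $\mu$ is replaced by a member $P_g$ of the family, $g\in\Theta$, then $g$ solves~\eqref{match} for every $f$. So Algorithm~\ref{alg:match} retains the one-step exactness of~\eqref{lps}.
The next lemma is the key to its behavior on arbitrary samples.

\begin{lemma}\label{lem:descent}
In the setting of Lemma~\ref{lem:T}, let $\beta\ge1$, $f\in\Theta$ and $g=T(f)$, and write $p_f=f^{-\beta}$. Then
\begin{gather}
\Upsilon\coloneqq\ell_f(g)=\int p_f^\alpha\,p_g^{1-\alpha}\dd m\le1,\label{ups}\\
L(f)-L(g)=1-\Upsilon+\int\Bigl(\frac gf-1-\log\frac gf\Bigr)\dd\mu\ge0.\label{gap}
\end{gather}
Moreover, $L(g)-L(f)\le(1-\alpha)U_f(h)$ for every $h\in V_+$.
\end{lemma}

For the univariate Cauchy distribution we have $\alpha=1$, and~\eqref{ups} explains the identity $\Upsilon=1$ found in~\cite{LPS}.

\begin{theorem}\label{thm:general}
Let the family be regular and the sample admissible. Assume that $\beta>1$, or that $\beta=1$ and no nonzero element of $V$ vanishes at all samples.
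Then, for every $f_0\in\Theta$, Algorithm~\ref{alg:match} decreases $L$ strictly at each noncritical iterate, and the whole sequence $\{f_r\}$ converges to a critical point of $L$.
\end{theorem}

For the Student-$t$ family the restriction on $\beta$ cannot be relaxed.

\begin{theorem}\label{thm:student}
Consider the Student-$t$ family with $d\ge1$ and $\nu>0$.
\begin{enumerate}[\normalfont(i)]
\item If $\nu+d\ge2$ and~\eqref{KT} holds, Algorithm~\ref{alg:match} converges from every starting point to a critical point of $L$. For $\nu\ge1$ the limit is the ML estimate.
\item If $\nu+d<2$, there is a weighted sample satisfying~\eqref{KT} on which Algorithm~\ref{alg:match} has a cycle of length two.
\item For $d=\nu=1$, Algorithm~\ref{alg:match} is the iteration~\eqref{lps}.
\end{enumerate}
\end{theorem}

\subsection{A Closed-Form Version}

A step of Algorithm~\ref{alg:match} for the Student-$t$ family consists of computing $M$ and solving a convex problem whose size does not depend on $n$.
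Only one-dimensional integrals of~\eqref{Z} are involved, since by Fubini's theorem $J_f(g)$ equals $\ell_f(g)+\int_0^\infty\bigl(Z(g+tf)-Z(f+tf)\bigr)\dd t$ up to a constant.
Algorithm~\ref{alg:explicit} avoids this inner problem. It gives up one-step exactness in general, but keeps global convergence and the local rate. Like an EM step, one of its steps costs $O(nd^2+d^3)$ operations.

\begin{algorithm}[!ht]
\caption{Minimization of $L$ in closed form (explicit fast GMF)}\label{alg:explicit}
\begin{algorithmic}
\State \textbf{Input:} $\nu\ge1$, $\alpha=2/(\nu+d)$, weighted samples $x_i\in\R^d$ satisfying~\eqref{KT}
\State \textbf{Initialization:} any $A_0\in\Theta$
\For{$r=0,1,\dots$}
\State $B_r\coloneqq B(A_r)$ as in~\eqref{MB}
\State $A_{r+1}\coloneqq B_r\bigl((1-\alpha)B_r+\alpha A_r\bigr)^{-1}B_r$, rescaled to lie in $\Theta$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:explicit}
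Let $d\ge1$, $\nu\ge1$ and assume~\eqref{KT}. Then Algorithm~\ref{alg:explicit} converges from every starting point to the ML estimate.
For $d=\nu=1$ it is the iteration~\eqref{lps}. In all other cases there is $\theta=\theta(d,\nu)>0$ with
\begin{equation}\label{explicit}
L(A_{r+1})-L(A_r)\le U_{A_r}(A_{r+1})\le-\theta\,\Delta(A_r)\le0 .
\end{equation}
For $\nu+d\ge3$ one can take $\theta=1-\frac43\alpha$.
\end{theorem}

\section{Speed of Convergence}\label{sec:speed}

Throughout this section we consider the Student-$t$ family and denote the iterates of both algorithms by $f_r$.

\subsection{Comparison of the Local Rates}

Let $\hat f\in\Theta$ be the ML estimate. We define an inner product and an operator $\Lambda$ on $V$ by
\[
\langle h,k\rangle\coloneqq\int\frac{hk}{\hat f^2}\dd P_{\hat f},\qquad
\langle\Lambda h,k\rangle\coloneqq\int\frac{hk}{\hat f^2}\dd\mu.
\]
By~\eqref{grad} we have $\Lambda\hat f=\hat f$. Hence $\Lambda$ preserves $V_0\coloneqq\hat f^\perp$, the tangent space of $\Theta$ at $\hat f$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be its extreme eigenvalues on $V_0$.
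By the \emph{convergence factor} of an iteration on $\Theta$ we mean the spectral radius of its derivative at $\hat f$.

\begin{theorem}\label{thm:local}
Let $\nu\ge1$ and assume~\eqref{KT}.
\begin{enumerate}[\normalfont(i)]
\item Accelerated EM and the GMMF have the convergence factor
\[
q_0=\frac{\lambda_{\max}}{\beta+1}\ge\frac2{\nu+d+2}.
\]
\item Algorithms~\ref{alg:match} and~\ref{alg:explicit} both have the derivative $\alpha(\Lambda-\mathrm{Id})$ at $\hat f$. They converge linearly with the factor
\[
q=\alpha\max\{\lambda_{\max}-1,\,1-\lambda_{\min}\}<1,
\]
and $q<q_0$ whenever $q_0>\alpha$.
\end{enumerate}
\end{theorem}

\subsection{A Bound for All Starting Points}

We say that a weighted sample has \emph{discrepancy at most $\tau$} if there is $P=\St_\nu(a,\Gamma)$ with
\begin{equation}\label{disc}
\Bigl|\sum_{i:\,h(x_i)>0}w_i-P(h>0)\Bigr|\le\tau\qquad\text{for all polynomials $h$ of degree at most two.}
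\end{equation}
No independence is required, and moving samples of total weight $\eta$ to arbitrary positions increases the discrepancy by at most $\eta$.

\begin{theorem}\label{thm:global}
Let $\nu+d\ge2$. There is $C=C(d,\nu)\ge1$ such that the following holds for every sample with discrepancy at most $\tau\le1/(3C)$.
Condition~\eqref{KT} is fulfilled, and the ML estimate $\hat f$ is the only critical point of $L$ in $\Theta$.
For every $f_0\in\Theta$ and $\varepsilon\in(0,1)$, Algorithm~\ref{alg:match} satisfies $\rho(f_r,\hat f)\le\varepsilon$ for all
\[
r\ge C+\frac{C\rho_0+\log(1/\varepsilon)}{\log\bigl(1/(C\tau)\bigr)},\qquad\rho_0\coloneqq\rho(f_0,\hat f).
\]
For $\nu\ge1$ the same is true of Algorithm~\ref{alg:explicit}, with $C\log\log(1/\tau)$ added to the right-hand side.
\end{theorem}

\begin{corollary}\label{cor:iid}
Let $\nu+d\ge2$ and $\delta\in(0,1)$. There is $C=C(d,\nu,\delta)\ge1$ such that $n\ge9C$ independent, equally weighted samples from any $\St_\nu(a,\Gamma)$ have the following property with probability at least $1-\delta$.
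For all $f_0\in\Theta$ and all $\varepsilon\in(0,1)$, Algorithm~\ref{alg:match} satisfies $\rho(f_r,\hat f)\le\varepsilon$ whenever
\[
r\ge C+\frac{C\rho_0+2\log(1/\varepsilon)}{\log(n/C)}.
\]
For $\nu\ge1$, Algorithm~\ref{alg:explicit} obeys this bound with $C\log\log n$ added.
\end{corollary}

In particular, if $\rho_0=O(\log n)$, Algorithm~\ref{alg:match} reaches any accuracy $n^{-k}$ with a number of passes over the data that is bounded independently of $n$.

\begin{remark}[Dependence on the Starting Point]
The order $\rho_0/\log n$ is sharp for both algorithms.
By~\eqref{ups} and~\eqref{explicit}, each step satisfies $\ell_{f_r}(f_{r+1})\le1$, so that $f_r(u_1)\le n^rf_0(u_1)$ for equal weights.
Fix the sample, start from $a=x_1$, $\Gamma=tI$, and let $t\to0$.
Then $\rho_0=\log(1/t)+O(1)$ and $f_0(u_1)=t^{d/N}/|y_1|^2$.
Hence $\rho(f_r,\hat f)\le1$ requires $r\ge(d/N-o(1))\,\rho_0/\log n$.
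\end{remark}

\section{Conclusions}\label{sec:concl}

The fast GMF is the boundary case $\beta=1$ of a moment matching iteration that converges in all regular power families with $\beta>1$.
For the Student-$t$ distribution we determined its exact range of validity, gave a closed-form version for $\nu\ge1$, and bounded the number of iterations from arbitrary starting points.

Some questions remain open. We did not track the dependence of the constant in Theorem~\ref{thm:global} on $d$ and $\nu$, so the theorem does not address the regime $n\approx d$ of~\cite{FM,LR}.
Our analysis assumes exact steps and a fixed $\nu$, which could instead be estimated as in~\cite{HHLS}.
Finally, we report no experiments, and the gain of Algorithm~\ref{alg:explicit} in patch-based denoising has yet to be measured.

\appendix
\section{Appendix}\label{app:ML}

Here we prove the statements of Section~\ref{sec:ML}. In all appendices, $c$ and $C$ are positive constants which may change from line to line.

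\medskip\noindent\textbf{Proof of Lemma~\ref{lem:KT}:}
\begin{proof}
By~\eqref{Z},
\[
L(A)=\sum_iw_i\log(u_i^\tT Au_i)-\frac1N\log\det A+\frac{\nu-1}N\log(e^\tT A^{-1}e).
\]
1. Suppose that $L$ is bounded above along a sequence of matrices $A$ with $\kappa(A)\to\infty$.
Scale their eigenvalues to $\lambda_1\le\dots\le\lambda_{d+1}=1$ and put $t_l=\log(\lambda_{l+1}/\lambda_l)\ge0$ for $1\le l\le d$, so that $\sum_lt_l\to\infty$.
Along a subsequence, orthonormal eigenvectors converge. Let $E_l$ be the span of the first $l$ limits.
If $u_i\in E_k\setminus E_{k-1}$, then eventually $u_i^\tT Au_i\ge c\lambda_k$.
So the first term of $L$ is at least $-\sum_lt_l\,\mu(E_l)-C$. Further, $-\log\det A=\sum_ll\,t_l$ and
\[
\sum_{l:\,E_l\not\subset e^\perp}t_l-C\le\log(e^\tT A^{-1}e)\le\sum_lt_l.
\]
Using the left bound for $\nu\ge1$ and the right one for $\nu<1$, we get $L(A)\ge\sum_lc_lt_l-C$ with the following coefficients.
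If $E_l\not\subset e^\perp$, then $c_l=(\nu+l-1)/N-\mu(E_l)$. This is positive by~\eqref{KT}, since $\{x:y\in E_l\}$ is an affine space of dimension $l-1$.
Otherwise $\mu(E_l)=0$ and $c_l\ge\min\{1,\nu\}/N$. Thus $L(A)\to\infty$, a contradiction.

2. Let $\nu\ge1$ and $A_t=A^{1/2}\exp(tY)A^{1/2}$, with $Y$ symmetric and not a multiple of $I$.
Then $L(A_t)$ is an affine function of $t$ plus a nonnegative combination of functions $\log\sum_jb_j\exp(ts_j)$ with $b_j\ge0$.
Each of these is affine or has an everywhere positive second derivative.
By part~1, $L(A_t)\to\infty$ as $t\to\pm\infty$, so the second derivative of $L(A_t)$ is everywhere positive.
Such curves join $A$ to every other ray. Hence every critical point in $\Theta$ is a nondegenerate strict global minimizer, and one exists by part~1.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:B}:}
\begin{proof}
With $z=M^{1/2}e/|M^{1/2}e|$ we have $NM^{1/2}BM^{1/2}=I+(\nu-1)zz^\tT$.
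This matrix is positive definite, with determinant $\nu$ and inverse $I-\frac{\nu-1}\nu zz^\tT$. Therefore
\[
\det B=\frac{\nu}{N^{d+1}\det M},\qquad
B^{-1}=N\Bigl(M-\frac{\nu-1}\nu\,\frac{Mee^\tT M}{e^\tT Me}\Bigr),\qquad B^{-1}e=\frac N\nu Me.
\]
These give the formula for $Z(B)$ and the first identity in~\eqref{Beq}.
By~\eqref{Z}, that identity says $\tr(Mh)=-\alpha\,D(\log Z)(B)h$, and the right-hand side equals $\int(h/B)\dd P_B$.
\end{proof}

\section{Appendix}\label{app:alg}

Next we prove the statements of Section~\ref{sec:alg}.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:T}:}
\begin{proof}
If a nonzero $h\ge0$ in $V$ vanished at all samples, we would have $L(f+th)\le L(f)$ and $\rho(f+th,f)\to\infty$ as $t\to\infty$, contrary to admissibility.
Hence $\ell_f(g)\ge c\|g\|$ on the closed cone $\{g\in V:g\ge0\}$.
Since $\phi$ is decreasing and $\phi(t)/t\to0$ as $t\to\infty$, the function $J_f$ is coercive on this cone. By Fatou's lemma it is lower semicontinuous, with values in $(-\infty,\infty]$. Let $g$ be a minimizer.

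The function $t\mapsto J_f(g+tf)$ is continuous on $[0,1]$ by monotone convergence, and its derivative for $t>0$ is $1-Z(g+tf)$.
If $g$ had a zero, this would tend to $-\infty$ as $t\downarrow0$ by regularity, contradicting minimality.
So $g\in V_+$ and $DJ_f(g)=0$, which is~\eqref{match}.
The Hessian
\begin{equation}\label{hessJ}
D^2J_f(g)(h,h)=\beta\int\frac{h^2}{f}\,g^{-\beta-1}\dd m
\end{equation}
is positive definite because $m$ has full support. This gives uniqueness, and smoothness follows from the implicit function theorem.
The choice $h=f$ in~\eqref{match} gives $Z(g)=1$, and scaling $f$ does not change the equation.
The claim on fixed points follows from~\eqref{grad}.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:descent}:}
\begin{proof}
The choice $h=g$ in~\eqref{match} gives $\Upsilon=\int f^{-1}g^{1-\beta}\dd m=\int p_f^\alpha p_g^{1-\alpha}\dd m$. This is at most $1$ by H\"older's inequality, since $0<\alpha\le1$.
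Identity~\eqref{gap} follows from $L(f)-L(g)=-\int\log(g/f)\dd\mu$ and $\int(g/f)\dd\mu=\Upsilon$.
For the last claim we may assume $h\in\Theta$ and $\alpha<1$. Since $h/f=p_h^{-\alpha}p_f^\alpha$,
\[
p_f^\alpha p_g^{1-\alpha}=\Bigl(\frac hf\,p_g\Bigr)^{1-\alpha}p_h^{\alpha(1-\alpha)}\,p_f^{\alpha^2}.
\]
The three exponents sum to one. H\"older's inequality and~\eqref{match} give $\Upsilon\le\ell_f(h)^{1-\alpha}$.
By~\eqref{U}, $L(g)-L(f)\le\log\Upsilon\le(1-\alpha)U_f(h)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:general}:}
\begin{proof}
1. By~\eqref{gap}, the iterates stay in the compact set $\{f\in\Theta:L(f)\le L(f_0)\}$, whose elements are uniformly bounded above and away from zero.
For $f$ in this set and $g=T(f)$ we claim
\begin{equation}\label{suff}
L(f)-L(g)\ge c\|g-f\|^2,\qquad\|DL(f)\|\le C\|g-f\|.
\end{equation}
If $\beta>1$, then
\[
1-\Upsilon=\int\bigl(\alpha p_f+(1-\alpha)p_g-p_f^\alpha p_g^{1-\alpha}\bigr)\dd m\ge c\int(g-f)^2\dd m,
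\]
since $t^\alpha$ is strongly concave on compact subintervals of $(0,\infty)$.
If $\beta=1$, the integral in~\eqref{gap} is at least $c\int(g-f)^2\dd\mu$.
In either case the lower bound is the square of a norm on $V$, which proves the first inequality.
The second follows from $DL(f)h=\int\frac hf(g^{-\beta}-f^{-\beta})\dd m$.

2. We finish with the standard argument based on the \L{}ojasiewicz inequality, see~\cite{AMA}.
Let $\hat f$ be an accumulation point. By~\eqref{suff} it is critical, and $E_r\coloneqq L(f_r)-L(\hat f)$ decreases to zero.
If some $E_r$ vanishes, the sequence is stationary from then on. Assume that all $E_r$ are positive.
As $L$ is real analytic, there are $\vartheta\in(0,1)$ and a neighborhood of $\hat f$ on which $|L(f)-L(\hat f)|^\vartheta\le C\|DL(f)\|$.
For $f_r$ in this neighborhood, concavity and~\eqref{suff} give
\[
E_r^{1-\vartheta}-E_{r+1}^{1-\vartheta}\ge(1-\vartheta)E_r^{-\vartheta}(E_r-E_{r+1})\ge c\|f_{r+1}-f_r\|.
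\]
Sum from an index at which $\|f_r-\hat f\|$ and $E_r$ are sufficiently small.
By induction, the sequence then never leaves the neighborhood and has finite length. So it converges to $\hat f$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:student}:}
\begin{proof}
(i) Combine Theorem~\ref{thm:general} with Lemma~\ref{lem:KT}. The case $\beta=1$ means $d=\nu=1$. Then~\eqref{KT} forces three distinct samples, and no nonzero quadratic polynomial vanishes at all of them.

(ii) Here $d=1$ and $\beta<1$. We work with quadratic polynomials in $x$. For $0<a<1$ put
\[
f_\pm=1+x^2\mp2ax,\qquad F=f_+f_-,\qquad t_j(a)=\int\frac{x^j}{f_+}\dd P_{f_-}\quad(j=0,1,2).
\]
Let $\mu$ be a finite measure that is invariant under $x\mapsto-x$, and let $c_j=\int x^{2j}/F\dd\mu$.
As $F$ is even and $1/f_+=f_-/F$, the integrals of $1/f_+$, $x/f_+$ and $x^2/f_+$ under $\mu$ are $c_0+c_1$, $2ac_1$ and $c_1+c_2$. Thus
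\begin{equation}\label{cycle}
\int\frac h{f_+}\dd\mu=\int\frac h{f_+}\dd P_{f_-}\qquad(h\in V)
\end{equation}
holds if $c_1=t_1/(2a)$, $c_0=t_0-c_1$ and $c_2=t_2-c_1$. We show that these values can be realized.

Let $b_j$ be the mean of $x^{2j}/(1+x^2)^2$ under $\St_\nu(0,1)$.
Then $t_0(0)=b_0+b_1$, $t_2(0)=b_1+b_2$, $t_1(0)=0$ and $t_1'(0)=2(1-\beta)b_1$. Hence, as $a\to0$,
\[
(c_0,c_1,c_2)\to\bigl(b_0+\beta b_1,\ (1-\beta)b_1,\ b_2+\beta b_1\bigr).
\]
Since $b_0b_2\ge b_1^2$ and $0<\beta<1$, we can fix $a>0$ such that all $c_j$ are positive and $c_0c_2>c_1^2$.
Put $s=c_1/c_0$ and $v=c_2/c_0-s^2>0$.
For $t\in(0,s)$, the probability measure on $\{s-t,\,s+v/t\}$ with mean $s$ has variance $v$.
Lift it symmetrically under $x\mapsto x^2$ and multiply it by $c_0F$.
The result $\mu_t$ is symmetric, has four atoms and satisfies~\eqref{cycle}. The choice $h=f_+$ shows that its mass is one.

Different values of $t$ give disjoint supports. The average of $k>(\nu+1)/\nu$ such measures therefore has weights at most $1/k$ and satisfies~\eqref{KT}.
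By~\eqref{cycle}, $T(f_+)$ is a multiple of $f_-$, and by symmetry $T(f_-)$ is a multiple of $f_+$.

(iii) By equivariance, let $(a_r,\gamma_r)=(0,1)$.
Under the Cauchy law with parameters $(a,\gamma)$, the means of $1/(1+x^2)$ and $x/(1+x^2)$ are $(1+\gamma)/D$ and $a/D$, where $D=a^2+(1+\gamma)^2$, see \cite[Corollary~5.2]{LPS}.
Equation~\eqref{match} equates them with $S_0$ and $S_1$. Then $S_0^2+S_1^2=1/D$, and~\eqref{lps} follows.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:explicit}:}
\begin{proof}
1. Let $A=A_r$, $B=B(A)$ and $v=B^{-1/2}e/|B^{-1/2}e|$. By~\eqref{Z} and~\eqref{Beq},
\[
U_A(B^{1/2}YB^{1/2})=W(Y)-\Delta(A)
\]
for positive definite $Y$, with the scale invariant function
\[
W(Y)\coloneqq\log\frac{\tr Y+(\nu-1)v^\tT Yv}N-\frac1N\log\det Y+\frac{\nu-1}N\log(v^\tT Y^{-1}v).
\]
The old and the new iterate correspond to $X=B^{-1/2}AB^{-1/2}$ and $X_+=((1-\alpha)I+\alpha X)^{-1}$.
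From $U_A(A)=0$ we get $W(X)=\Delta(A)$. For the middle inequality in~\eqref{explicit} we must therefore show $W(X_+)\le(1-\theta)W(X)$.

Choose an orthonormal basis with $X=\diag(1+\xi_j)$, $\xi_j>-1$, and put $\sigma_j=(1+(\nu-1)v_j^2)/N$.
Then $\sum_j\sigma_j=1$, and $\ell_A(A)=1$ means $\sum_j\sigma_j\xi_j=0$.
Since $\nu\ge1$, Jensen's inequality in the last term of $W$ gives
\begin{equation}\label{Dlow}
\Delta(A)=W(X)\ge\sum_j\sigma_j\bigl(\xi_j-\log(1+\xi_j)\bigr).
\end{equation}
In particular $\Delta(A)\ge0$, with equality only if $B=A$.

2. Let $N\ge3$, so that $\beta\ge\frac32$. Applying $\log t\le t-1$ to each logarithm, we find
\[
W(X_+)\le\sum_j\sigma_j\Bigl(\frac1{1+\alpha\xi_j}-1+\alpha\xi_j\Bigr)
=\alpha\sum_j\sigma_j\frac{\xi_j^2}{\beta+\xi_j}
\le\alpha\sum_j\sigma_j\frac{\xi_j^2}{\frac32+\xi_j}.
\]
Jensen's inequality for the measure $2s\dd s$ on $[0,1]$ gives
\[
\xi-\log(1+\xi)=\frac{\xi^2}2\int_0^1\frac{2s\dd s}{1+s\xi}\ge\frac34\,\frac{\xi^2}{\frac32+\xi}\qquad(\xi>-1).
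\]
With~\eqref{Dlow} we obtain $W(X_+)\le\frac43\alpha W(X)$, where $\frac43\alpha\le\frac89$.

3. Let $d=1$ and $1<\nu<2$. Put $\delta=1-\alpha=(\nu-1)/N\in(0,\frac13)$ and $s=v_1^2-v_2^2\in[-1,1]$.
On multiples of $\diag(1+t,1-t)$, $|t|<1$, the function $W$ equals
\[
\omega(t)=\log(1+\delta st)+\delta\log(1-st)+(1+\delta)H(t),\qquad H(t)\coloneqq-\tfrac12\log(1-t^2).
\]
Differentiation gives $\omega'=(1+\delta)(1-R)H'$, where
\[
0\le R(t)=\frac{\delta s^2(1-t^2)}{(1+\delta st)(1-st)}\le\frac{\delta(1+st)}{1+\delta st},
\]
because $s^2(1-t^2)\le1-s^2t^2$.
Thus $R\le2\delta/(1+\delta)$ always, and $R\le\delta$ if $st\le0$. Integration from $0$ yields
\[
(1-\delta)H\le\omega\le(1+\delta)H,\qquad\text{and}\qquad\omega(t)\ge(1-\delta^2)H(t)\quad\text{if }st\le0.
\]
Since $\sum_j\sigma_j\xi_j=0$, we have $X=\diag(1+t,1-t)/(1+\delta st)$ for some $t$. Consequently $X_+$ corresponds to $t_+=-(1-\delta)t/(1+\delta^2st)$.
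Note that $H(bt)\le b^2H(t)$ for $|b|\le1$.
If $st\ge0$, then $|t_+|\le(1-\delta)|t|$ and
\[
\omega(t_+)\le(1+\delta)(1-\delta)^2H(t)\le(1-\delta^2)\,\omega(t).
\]
If $st<0$, then $|t_+|\le|t|/(1+\delta)$ and
\[
\omega(t_+)\le\frac{H(t)}{1+\delta}\le\frac{\omega(t)}{(1+\delta)(1-\delta^2)}.
\]
The last denominator is $1+\delta(1-\delta-\delta^2)>1$. This completes the proof of~\eqref{explicit}.

4. By~\eqref{explicit} and Lemma~\ref{lem:KT}, the iterates stay in a compact subset of $\Theta$ and $\Delta(A_r)\to0$.
Every accumulation point $A$ has $\Delta(A)=0$, hence $B(A)=A$. It is critical by~\eqref{grad} and~\eqref{Beq}. As the critical point is unique, the sequence converges to it.

5. Finally, let $d=\nu=1$ and, by equivariance, $A_r=I$. Then $M=\left(\begin{smallmatrix}1-S_0&S_1\\S_1&S_0\end{smallmatrix}\right)$, and $A_{r+1}^{-1}$ is a multiple of $M^2$.
In terms of the new parameters, it is a multiple of $\left(\begin{smallmatrix}a^2+\gamma^2&a\\a&1\end{smallmatrix}\right)$.
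Hence $a=S_1/(S_0^2+S_1^2)$ and $\gamma=\det M/(S_0^2+S_1^2)$, which is~\eqref{lps}. Convergence follows from Theorem~\ref{thm:student}.
\end{proof}

\section{Appendix}\label{app:speed}

It remains to prove the statements of Section~\ref{sec:speed}. We write $\tilde T$ for one step of Algorithm~\ref{alg:explicit}, including the rescaling. Like $T$, it is defined on $V_+$ and constant on rays.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:local}:}
\begin{proof}
1. For $h\in V_0$, differentiating~\eqref{grad} gives $D^2L(\hat f)(h,h)=(\beta+1)\langle h,h\rangle-\langle\Lambda h,h\rangle$. So $\lambda_{\max}<\beta+1$ by Lemma~\ref{lem:KT}.
Clearly $\lambda_{\min}\ge0$. For $\beta=1$ we have $\lambda_{\min}>0$, since no nonzero element of $V$ vanishes at all samples.

To see that $\lambda_{\max}\ge1$, assume by equivariance that $\hat f=1$. Then $\mu$ and $m$ integrate all elements of $V$ equally.
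Let $G=\int uu^\tT\dd m$ and let $h_{jk}\in V_0$ be the entries of $uu^\tT-G$.
The function $\sum_{j,k}h_{jk}^2=1-2u^\tT Gu+\tr G^2$ belongs to $V$.
Hence $\sum_{j,k}\langle\Lambda h_{jk},h_{jk}\rangle=\sum_{j,k}\langle h_{jk},h_{jk}\rangle>0$, and $\lambda_{\max}\ge1$.

2. Since $\Delta(\hat f)\le L(\hat f)-L(B(\hat f))\le0$, inequality~\eqref{Dlow} gives $B(\hat f)=\hat f$.
Let $h\in V_0$ and $b=DB(\hat f)h$. Differentiating $\ell_A(k)=\int(k/B)\dd P_B$ yields
\[
\langle\Lambda h,k\rangle=(\beta+1)\langle b,k\rangle-\beta\langle b,\hat f\rangle\langle\hat f,k\rangle\qquad(k\in V).
\]
The choice $k=\hat f$ shows $b\in V_0$, so $b=\Lambda h/(\beta+1)$.
The derivative of the rescaling to $\Theta$ is the identity on $V_0$. This proves~(i).

3. Differentiating~\eqref{match} gives $\langle h,k\rangle+\beta\langle DT(\hat f)h,k\rangle=\langle\Lambda h,k\rangle$, that is, $DT(\hat f)=\alpha(\Lambda-\mathrm{Id})$.
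For Algorithm~\ref{alg:explicit} and $h\in V_0$,
\[
D\tilde T(\hat f)h=2b-(1-\alpha)b-\alpha h=\alpha(\Lambda h-h),
\]
because $(1+\alpha)/(\beta+1)=\alpha$. Both derivatives vanish in the direction $\hat f$.
Part~1 gives $q<1$. The last claim follows from $\alpha(\lambda_{\max}-1)=q_0-\alpha(1-q_0)<q_0$ and $\alpha(1-\lambda_{\min})\le\alpha$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:global}:}
\begin{proof}
In this proof all constants depend only on $d$ and $\nu$, and $\tau$ is sufficiently small in terms of $d$ and $\nu$.
By equivariance we assume $P=\St_\nu(0,I)$, so that $|\mu(h>0)-m(h>0)|\le\tau$ for all $h\in V$.
A hyperplane is the complement of such a set $\{h>0\}$, so it has weight at most $\tau<\nu/N$. Hence~\eqref{KT} holds.

For $f\in V_+$ we have $\{h/f>t\}=\{h-tf>0\}$. If $\|h/f\|\le b$ and $\psi\in C^1$, the layer cake formula therefore gives $|\int\psi(h/f)\dd(\mu-m)|\le\tau\int_{-b}^b|\psi'|$.
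With $\psi(t)=t$, and with $\psi(t)=t^2$ and polarization, we obtain
\begin{equation}\label{emp}
\Bigl|\int\frac hf\dd(\mu-m)\Bigr|\le2\tau\Bigl\|\frac hf\Bigr\|,\qquad
\Bigl|\int\frac{hk}{f^2}\dd(\mu-m)\Bigr|\le4\tau\Bigl\|\frac hf\Bigr\|\,\Bigl\|\frac kf\Bigr\|.
\end{equation}
We write $\kappa=\kappa(f)=\max f/\min f$.

\smallskip
1. \emph{If $\kappa\le\tau^{-1/2}$, then $\|T(f)-1\|\le C\tau\kappa$.}

Scale $f$ so that $1\le f\le\kappa$. By~\eqref{emp}, $|DJ_f(1)h|\le2\tau\|h\|$. Together with~\eqref{hessJ} this gives
\[
J_f(1+h)-J_f(1)\ge-2\tau\|h\|+c\|h\|^2/\kappa\qquad\text{for }\|h\|\le\tfrac12.
\]
The right-hand side is positive on the sphere $\|h\|=3\tau\kappa/c\le\frac12$. By convexity, the minimizer of $J_f$ lies inside it.

\smallskip
2. \emph{On $\mathcal B\coloneqq\{f\in V:\|f-1\|\le\frac12\}$, the map $T$ is $C\tau$-Lipschitz.}

Let $f,f'\in\mathcal B$, $g=T(f)$ and $g'=T(f')$. By part~1, $g$ and $g'$ are within $C\tau$ of $1$.
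Put $h=g-g'$ and $k=f'-f$. Using~\eqref{match} first for $f$ and then for $f'$, we get
\begin{align*}
c\|h\|^2&\le\int\frac hf\bigl((g')^{-\beta}-g^{-\beta}\bigr)\dd m
=\int\frac hf\dd(P_{g'}-\mu)\\
&=\int\Bigl(\frac hf-\frac h{f'}\Bigr)\dd(P_{g'}-\mu)
=\int_0^1\!\!\int\frac{hk}{(f+tk)^2}\dd(P_{g'}-\mu)\dd t\le C\tau\|h\|\|k\|.
\end{align*}
The last step uses~\eqref{emp} and $\|(g')^{-\beta}-1\|\le C\tau$.
Thus $T$ is a contraction of $\mathcal B$ into itself. Its unique fixed point $\hat f$ in $\mathcal B$ satisfies $\|\hat f-1\|\le C\tau$.

\smallskip
3. \emph{For all $f\in\Theta$,}
\begin{equation}\label{far}
L(f)-L(T(f))\ge c\min\{\log\kappa,\log(1/\tau)\}-C.
\end{equation}

\emph{Case $\beta>1$.} By Lemma~\ref{lem:descent} with $h=B(f)$, the left-hand side is at least $(1-\alpha)\Delta(f)$. So it suffices to prove the bound for $\Delta(f)$.
Let $A$ be the matrix of $f$. The matrix $\tilde M=A^{1/2}MA^{1/2}$ has trace one. Let $\chi$ be its smallest eigenvalue.
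With $z=A^{-1/2}e/|A^{-1/2}e|$, Lemma~\ref{lem:B} and~\eqref{Z} give
\[
\exp(-\beta\Delta(A))=c_{d,\nu}(\det\tilde M)^{1/2}(z^\tT\tilde Mz)^{(\nu-1)/2}\le C\chi^{\min\{1,\nu\}/2},
\]
since $\det\tilde M\le\chi\le z^\tT\tilde Mz\le1$.
Let $v$ and $v'$ be unit eigenvectors of $A$ for its smallest eigenvalue $\lambda$ and its largest eigenvalue $\kappa\lambda$.
The integrand below is at most $\min\{1,\kappa^{-1}(u^\tT v')^{-2}\}$, so~\eqref{emp} yields
\[
\chi\le v^\tT\tilde Mv=\int\frac{\lambda(u^\tT v)^2}{u^\tT Au}\dd\mu
\le2\tau+\kappa^{-1/2}+m\bigl(|u^\tT v'|\le\kappa^{-1/4}\bigr).
\]
The last set has surface measure at most $C\kappa^{-1/4}$. As $\nu>0$, the density of $m$ lies in $L^s$ for some $s>1$.
H\"older's inequality gives $\chi\le2\tau+C\kappa^{-c}$, and the bound for $\Delta$ follows.

\emph{Case $d=\nu=1$.} Let $(a,\gamma)$ be the parameters of $f$ and $\zeta=(x-a-\mathrm i\gamma)/(x-a+\mathrm i\gamma)$.
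Under $P_f$, the variable $\zeta$ is uniform on the unit circle, and the quotients $h/f$, $h\in V$, are exactly the real affine functions of $\zeta$.
Every $g\in\Theta$ therefore satisfies $g/f=|\zeta-b|^2/(1-|b|^2)$ for some $|b|<1$, and under $P_g$ the variable $\zeta$ has the Poisson density with pole and mean $b$.
For $g=T(f)$, equation~\eqref{match} says $b=\int\zeta\dd\mu$.

For $g=1$ we denote the pole by $\xi$ and rotate $\zeta$ so that $\xi\ge0$.
Then $\sigma\coloneqq(1-\xi)/(1+\xi)=\kappa^{-1/2}$, and under $m$ the variable $\tan(\frac12\arg\zeta)$ is centered Cauchy with scale $\sigma$.
For $R=|\zeta-1|$ and $1\le s\le1/\sigma$ it follows that
\[
m(R>s\sigma)=\frac2\pi\arctan\frac{\sqrt{4-s^2\sigma^2}}s\in\Bigl[\frac1{2s},\frac2s\Bigr].
\]
Since $R^2$ is affine in $\zeta$, the discrepancy bound applies to this set. With $k=\min\{1/\sigma,1/(4\tau)\}$ we obtain
\[
\frac1{4s}\le\mu(R>s\sigma)\le\frac3s\qquad(1\le s\le k).
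\]
Put $I_j=\int R^j\dd\mu$. The lower bound at $s=k$ gives $I_2\ge k\sigma^2/4$. The upper bound at $s=k^{1/3}$ and the Cauchy--Schwarz inequality give
\[
I_1\le k^{1/3}\sigma+\bigl(3k^{-1/3}I_2\bigr)^{1/2}\le4k^{-1/6}I_2^{1/2}.
\]
Now $|b-1|\le I_1$. Hence $\int|\zeta-b|\dd\mu\le2I_1$ and $1-|b|^2=I_2-|b-1|^2\ge I_2-I_1^2$.
If $16k^{-1/3}\le\frac12$, Jensen's inequality yields
\[
L(T(f))-L(f)=\int\log\frac{|\zeta-b|^2}{1-|b|^2}\dd\mu\le\log\frac{4I_1^2}{I_2-I_1^2}\le\log\bigl(128\,k^{-1/3}\bigr),
\]
which implies~\eqref{far}. Otherwise $k$ is bounded, and~\eqref{far} follows from~\eqref{gap}.

\smallskip
4. \emph{Algorithm~\ref{alg:match}.}
If $\kappa(f)>\tau^{-1/2}$, then by~\eqref{far} one step decreases $L$ by at least $c\log(1/\tau)$.
If $\kappa(f)\le\tau^{-1/2}$, then $T(f)\in\mathcal B$ by part~1.
Every fixed point of $T$ thus lies in $\mathcal B$. So $\hat f$ is the only critical point, and by admissibility it is the global minimizer.
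By~\eqref{lip}, $L(f_0)-L(\hat f)\le\rho_0$. Hence $f_{r_1}\in\mathcal B$ for some $r_1\le1+C\rho_0/\log(1/\tau)$.
On $\mathcal B$ we have $\rho(f,\hat f)\le C\|f-\hat f\|$, so part~2 gives $\rho(f_{r_1+j},\hat f)\le C(C\tau)^j$ for all $j\ge0$. This is the asserted bound.

\smallskip
5. \emph{Algorithm~\ref{alg:explicit}.}
For $d=\nu=1$ the algorithms coincide, so let $\nu\ge1$ and $\beta>1$.
On $\mathcal B$, the matrix $M(f)$ and its first two derivatives are bounded by $C$, and $M(f)\succeq\frac23\int uu^\tT\dd\mu\succeq cI$ by~\eqref{emp}.
Hence the second derivative of $\tilde T$ is bounded by $C$ on $\mathcal B$.
By Theorem~\ref{thm:local} and part~2, $\|D\tilde T(\hat f)\|=\|DT(\hat f)\|\le C\tau$.
So there is $C_1\ge1$ such that the errors $\epsilon_r=\|f_r-\hat f\|$ satisfy
\[
\epsilon_{r+1}\le C_1\max\{\tau,\epsilon_r\}\,\epsilon_r\qquad\text{whenever }f_r\in\mathcal B.
\]
Put $\eta=1/(4C_1)$. We may assume $\tau\le\eta$ and $\|\hat f-1\|\le\eta/2$.
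Once $\|f_r-1\|\le\eta/2$, we have $\epsilon_r\le\eta$, and the errors decrease from then on.
They fall below $\tau$ within $C\log\log(1/\tau)$ steps and afterwards shrink by the factor $C_1\tau$ in each step.

It remains to count the steps with $\|f_r-1\|\ge\eta/2$. We claim that
\begin{equation}\label{mid}
\Delta(f)\ge c\min\{1+\log\kappa,\log(1/\tau)\}\qquad\text{for }f\in\Theta\text{ with }\|f-1\|\ge\eta/2.
\end{equation}
For $\kappa\ge\kappa_1$, with $\kappa_1$ a large constant, this follows from the bound for $\Delta$ in part~3.
The remaining $f$ lie in the compact set $\mathcal K=\{f\in\Theta:\kappa(f)\le\kappa_1,\ \|f-1\|\ge\eta/2\}$, which does not depend on the sample.
Let $\Delta_\infty$ be defined like $\Delta$, with $m$ in place of $\mu$. Lemma~\ref{lem:B} and~\eqref{Dlow} apply to it unchanged.
If $\Delta_\infty(f)=0$, they give $\int\frac hf(1-f^{-\beta})\dd m=0$ for all $h\in V$, and the choice $h=f-1$ forces $f=1$.
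Thus $\Delta_\infty\ge c$ on $\mathcal K$.
Since $\Delta$ is a smooth function of $(f,M)$, estimate~\eqref{emp} gives $|\Delta-\Delta_\infty|\le C\tau$ on $\mathcal K$. This proves~\eqref{mid}.

By~\eqref{lip}, the numbers $E_r\coloneqq1+L(f_r)-L(\hat f)$ satisfy $1\le E_r\le C(1+\log\kappa(f_r))$.
As long as $\|f_r-1\|\ge\eta/2$, inequalities~\eqref{explicit} and~\eqref{mid} give
\[
E_{r+1}\le E_r-c\min\{E_r,\log(1/\tau)\}.
\]
Since $E_0\le1+\rho_0$, there are at most $C\bigl(1+\rho_0/\log(1/\tau)+\log\log(1/\tau)\bigr)$ such steps.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:iid}:}
\begin{proof}
The class of sets $\{h>0\}$, $h\in V$, has Vapnik--Chervonenkis dimension at most $\dim V$, see~\cite{Du}.
For a class of dimension $k\ge1$, the expected uniform deviation of the empirical measure of $n$ independent samples is at most $C\sqrt{k/n}$ with an absolute constant $C$, see \cite[Theorem~8.3.23]{Ve}.
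By Markov's inequality, \eqref{disc} holds with $\tau=C\delta^{-1}\sqrt{\dim V/n}$ with probability at least $1-\delta$. Now apply Theorem~\ref{thm:global}.
\end{proof}

\end{document}
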